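# The Effective Sample Size of Classification Machines and Its Limits for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLAME classifiers of Qiao and Zhang connect the Support Vector Machine (SVM) with Distance Weighted Discrimination (DWD) by varying the number of data vectors that influence the solution. We determine how accurate a discriminant direction can be, given that number, for two spherical Gaussian classes in dimension $d\ge2$.

First, we consider convex margin losses with Euclidean regularization, and fits with a nonzero coefficient vector. When the difference of the class means is drawn from a centered spherical Gaussian, the squared direction error, standardized by the dual weights, has its tails bounded by those of $\chi^2_{d-1}$ and $\chi^2_{d+1}$. This holds for all sample sizes. For fixed means it gives a two-sided formula for the angle to the Bayes direction, with a relative error that depends on neither the loss nor the majority sample size.

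Second, we bound the dispersion of every equivariant machine that is unchanged by adding or deleting non-influential vectors. Unless the influential fraction of a class is exponentially small in $d$, such a machine cannot, to first order as $d\to\infty$, beat the mean difference of a random subsample with as many vectors as it has influential ones on average.

SVM attains the lower bound on the angle when its influential vectors in each class greatly outnumber $d$. Balancing the influential vectors, as adaptive FLAME aims to do, is no better than random undersampling when $d$ is large and the minority sample is much larger than $d$.

## 1 Introduction

A linear classifier predicts the label $y\in\{+1,-1\}$ of a vector $x\in\mathbb R^d$ by the sign of $\omega^Tx+\beta$. The intercept $\beta$ can be adjusted after training. The direction of $\omega$ decides which variables appear important, and it limits the error rate that any intercept can reach.

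Qiao and Zhang (2013) compared the directions of SVM (Cortes and Vapnik, 1995) and DWD (Marron, Todd and Ahn, 2007). Two of their measures were the angle to the Bayes direction and the *dispersion*, the trace of the covariance matrix of the unit direction vector. Their FLAME family truncates the DWD loss at a level $\theta$, so that vectors far from the boundary lose their influence. This protects the intercept against imbalanced data, but in their simulations it makes the direction worse. In this paper we ask whether a better loss, a better tuning rule or a different kind of machine could avoid that cost.

### 1.1 Motivation: what is an influential vector worth?

Support vectors are selected after looking at the whole sample, so one might expect them to be worth much more than the same number of random observations. The number of support vectors is well studied. Steinwart (2003) and Bartlett and Tewari (2007) found its limiting proportion. Compression bounds relate it to the probability that a new vector is misclassified or changes the solution (Hanneke and Kontorovich, 2021; Campi and Garatti, 2023). These results do not bound the error of the direction from below.

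The direction has been studied in three asymptotic settings. Hall, Marron and Neeman (2005) fixed the sample size $n$ and let $d\to\infty$. Owen (2007) and Glasserman and Li (2021) fixed $d$ and let one class grow. The most precise results take $n$ proportional to $d$ and describe the limit by fixed-point equations (Huang and Yang, 2019; Mai and Liao, 2019; Mignacco et al., 2020; Lyu, Zhou and Zhong, 2025). The limiting form of our angle formula can be read from such equations, and Mai and Liao use relations of this kind to compare losses. Bellec (2022) gives related data-driven formulas for single-index models in the same regime.

Our results hold at finite sample sizes, with no relation imposed between the class sizes and $d$. For spherical Gaussian classes we obtain the following.

1. Under a Gaussian prior on the mean difference, the standardized direction error of a nonzero convex margin fit is chi-square to within two degrees of freedom. For fixed means, its angle is determined by one observable quantity, up to an explicit relative error.
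2. In high dimensions, random subsampling is a sharp benchmark for all equivariant machines that ignore their non-influential vectors, provided the influential fractions are not exponentially small.

To our knowledge, neither the finite-sample law nor the bound over all such machines has appeared before.

### 1.2 Outlines

Section 2 describes the model and the benchmark. Section 3 defines two families of machines. The main theorems are stated in Section 4 and applied to the tuning of FLAME in Section 5. Section 6 concludes. All proofs are in the Appendix.

## 2 Comparison with Random Subsampling

The labels are fixed, with $n_+\ge1$ positive and $n_-\ge n_+$ negative observations, and $n=n_++n_-$. Except in Theorem 5, we assume
$$x_i=\mu_{y_i}+z_i,\qquad z_1,\dots,z_n\ \text{independent }N(0,I_d),\qquad d\ge2 .$$
The Bayes direction is that of $\delta=\mu_+-\mu_-$. We write $\Delta=\|\delta\|^2$ and $p=d-1$. For $\omega\ne0$, let $\phi$ be the angle between $\omega$ and $\delta$. Define
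$$h(v)=\frac{pv}{\Delta+pv}.$$

Choose $k_+$ positive and $k_-$ negative observations without looking at their values, and let $\omega$ be the difference of their means. Then $\omega\sim N(\delta,vI_d)$ with $v=1/k_++1/k_-$. Its component orthogonal to $\delta$ has squared length $v\chi^2_p$, so $\sin^2\phi$ is close to $h(v)$ when $d$ is large. We call this the *subsampling benchmark*.

## 3 Two Families of Machines

### 3.1 Margin machines and their dual weights

Let $L:\mathbb R\to[0,\infty)$ be convex and non-increasing, with $L(0)>0=\inf L$. Put $\kappa=\inf\{u:L(u)=0\}\in(0,\infty]$. A *margin machine* solves
$$\min_{\omega,\beta}\ \sum_{i=1}^nL(u_i)+\frac\lambda2\|\omega\|^2\quad\text{s.t. }\|\omega\|\le R,\qquad u_i=y_i(\omega^Tx_i+\beta). \tag{1}$$
Here $\lambda\ge0$ and $0<R\le\infty$, and we require $\lambda>0$ or $R<\infty$. Ties are broken by the smallest $\|\omega\|$ and then by the smallest $\beta$.

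FLAME is the case $\lambda=0$, $R=1$ and $L(u)=[V(u)-\theta\sqrt C]_+$. Here $V(u)=2\sqrt C-Cu$ for $u\le1/\sqrt C$, and $V(u)=1/u$ otherwise. It has $\kappa=1/(\theta\sqrt C)$, and it gives DWD at $\theta=0$ and SVM at $\theta=1$. Ridge logistic regression is also a margin machine.

A vector is *influential* if $u_i\le\kappa$. Vectors that pile at $u_i=\kappa$ are counted, although their loss is zero. Let $K_+$ and $K_-$ be the numbers of influential vectors in the two classes.

The optimality conditions for (1) provide weights $a_i\ge0$ and a number $\lambda'\ge\lambda$, with $\lambda'=\lambda$ if $\|\omega\|<R$, such that
$$a_i\in-\partial L(u_i),\qquad \sum_ia_iy_i=0,\qquad \sum_ia_iy_ix_i=\lambda'\omega. \tag{2}$$

**Proposition 1.** *Let $\mathcal N$ consist of $\kappa$ and the points where $L$ is not differentiable. Almost surely on $\{\omega\ne0\}$, at most $d+1$ indices have $u_i\in\mathcal N$, and the vector $a$ in (2) is unique and is the same for every optimal intercept.*

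If $\omega\ne0$ and $a=0$, then $\lambda=0$, all losses vanish, and the fit is the hard-margin SVM. In this case we replace $a$ by the hard-margin Lagrange multipliers. These are supported on $\{i:u_i=\kappa\}$ and satisfy $\sum a_iy_i=0$ and $\sum a_iy_ix_i=\omega$.

For every fit with $\omega\ne0$ we can now define
$$v=\frac{\sum_ia_i^2}{b^2},\qquad b=\sum_{y_i=+1}a_i=\sum_{y_i=-1}a_i. \tag{3}$$
Thus $v$ is the sum over the two classes of the reciprocal *effective sample size* of the weights, in the sense of Kish (1965). If the weights were fixed in advance, $v$ would be the variance of each coordinate of $\sum a_iy_ix_i/b$. In fact they depend on all the data.

### 3.2 Sparse machines

The second family needs no loss function. For $I\subseteq\{1,\dots,n\}$, write $X_I=(x_i)_{i\in I}$, and write $X$ for the full sample.

**Definition 1.** A *sparse machine* assigns to each subsample $X_I$, measurably, a vector $\omega(X_I)$ and *free regions* $A_1(X_I),\dots,A_n(X_I)\subseteq\mathbb R^d$, subject to one rule. For $j\notin I$, if $x_j\in A_j(X_I)$ or $x_j\in A_j(X_{I\cup\{j\}})$, then the outputs on $X_I$ and $X_{I\cup\{j\}}$ coincide. The influential set is $S=\{i:x_i\notin A_i(X)\}$, with class counts $K_\pm$.

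In words, a vector in its free region can be added or deleted without effect. Similar axioms define violator spaces (Gärtner et al., 2008) and hull operators (Last and Molchanov, 2022). We call the machine *equivariant* if translating the data leaves $\omega(X)$ unchanged, and applying an orthogonal map to the data applies the same map to $\omega(X)$.

**Proposition 2.** *Every margin machine is an equivariant sparse machine with $S=\{i:u_i\le\kappa\}$.*

Free regions need not be half-spaces, and refitting any other method to the influential vectors gives another sparse machine. The subsampling benchmark is also one: take $A_j=\emptyset$ for the chosen indices and $A_j=\mathbb R^d$ for the rest.

## 4 Theoretical Properties

Sections 4.1 and 4.2 determine the angle of a margin machine. Section 4.3 bounds the dispersion of a sparse machine.

### 4.1 A chi-square law for the direction

**Theorem 3.** *Let $\delta\sim N(0,s^2I_d)$ be independent of the noise, where $s>0$. For any margin machine, define on $\{\omega\neq0\}$*
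$$T=\Big(\frac1{s^2}+\frac1v\Big)\|\delta\|^2\sin^2\phi .$$
*Then for all $n_\pm\ge1$, $d\ge2$ and $t>0$,*
$$P(\omega\ne0,\ T<t)\le P(\chi^2_{d-1}<t),\qquad P(\omega\ne0,\ T>t)\le P(\chi^2_{d+1}>t).$$

If $L$ is differentiable, as for DWD, then $\omega=0$ in (2) would force the two sample means to coincide. Hence $\omega\ne0$ almost surely, and $T$ lies stochastically between $\chi^2_{d-1}$ and $\chi^2_{d+1}$.

With weights fixed in advance, $T$ would be exactly $\chi^2_{d-1}$. The whole effect of learning the weights from the data is therefore at most two degrees of freedom. In particular, data piling and imbalance enter the bounds only through $v$.

The proof adds a small random linear term to the objective, which gives the solution an explicit density. This device comes from objective perturbation (Chaudhuri, Monteleoni and Sarwate, 2011) and selective inference (Tian Harris et al., 2016). Conditioning on the margins is also used in Kac–Rice calculations for empirical risks (Maillard, Ben Arous and Biroli, 2020). Here the Hessian determinant need not be estimated, because it is a polynomial of degree two in the error of the direction.

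### 4.2 Fixed class means

**Theorem 4.** *Fix $\mu_\pm$ with $\Delta>0$, a list of $M$ margin machines, and $\rho\in(0,1)$. Let*
$$\varepsilon=\frac2{\sqrt p}\left\{1+\sqrt{\log\frac{8M}\rho+\frac14\log\Big(1+\frac{n_+\Delta}p\Big)}\right\}.$$
*With probability at least $1-\rho$, every fit in the list with $\omega\ne0$ satisfies*
$$(1-\varepsilon)\sqrt{h(v)}\le\sin\phi\le(1+\varepsilon)\sqrt{h(v)}\qquad\text{and}\qquad\cos\phi\ge-\varepsilon .$$

For fixed $\rho$, we have $\varepsilon\to0$ whenever $d\to\infty$ and $\log M+\log(1+n_+\Delta/d)=o(d)$. Neither $n_-$ nor any property of the losses appears in $\varepsilon$. The error is relative, so the formula remains informative for very small angles. The statement is simultaneous, so it covers every rule for choosing from the list, including one that knows the Bayes direction.

### 4.3 A lower bound for all sparse machines

The output of a sparse machine is a function of $(S,X_S)$. This statistic also reveals that all the other vectors lie in their free regions. The next result measures that extra information, without assuming normality.

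**Theorem 5.** *Let $x_1,\dots,x_n$ be independent with arbitrary distributions. Let $\psi_i=\psi_i(x_i)$ be centered random vectors with finite covariance matrices $J_i$. For any sparse machine,*
$$0\le E\Big\|E\Big(\sum_i\psi_i\,\Big|\,S,X_S\Big)\Big\|^2-\sum_iE\big(\|\psi_i\|^2\mathbf 1_{\{i\in S\}}\big)\le\sum_i\|J_i\|_{\rm op}\,P(i\in S).$$

When the $\psi_i$ are score functions, the first expectation is the trace of the Fisher information in $(S,X_S)$. In the Gaussian model, a random observation contributes $d$ to this trace. All the non-influential vectors together contribute at most $1$ per influential vector on average.

Theorem 5 is a fixed-sample relative of the variance identities for Poisson hull estimators (Baldin and Reiß, 2016; Last and Molchanov, 2022). The orthogonality behind it also appears in the decision tree inequality of O'Donnell and Servedio (2007).

Define the dispersion as $\operatorname{tr}\operatorname{Cov}(\omega/\|\omega\|)$, using an independent uniform unit vector when $\omega=0$.

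**Theorem 6.** *Fix $\mu_\pm$ with $\Delta>0$. Consider an equivariant sparse machine with $k_\pm=EK_\pm>0$. Put $\Lambda_\pm=\log(n_\pm/k_\pm)$ and*
$$k_\pm^*=k_\pm\left(1+2\sqrt{\frac{\Lambda_\pm}p}+\frac{2\Lambda_\pm+1}p\right).$$
*Then*
$$\text{dispersion}\ \ge\ h\Big(\frac1{k_+^*}+\frac1{k_-^*}\Big).$$
*Conversely, for integers $1\le k_\pm\le n_\pm$ and $v_0=1/k_++1/k_-$, the subsampling benchmark has dispersion at most $(d+2)v_0/\{\Delta+(d+2)v_0\}$.*

If $d\to\infty$ and $\Lambda_\pm=o(d)$, the ratio of the two bounds tends to one, uniformly in $\Delta$. In this range, no equivariant sparse machine improves even the leading constant of random subsampling.

## 5 Choice of Parameters

Theorem 4 turns questions about the angle into questions about $v$, which can be answered from (2).

**Proposition 7.** *The following hold almost surely on $\{\omega\neq0\}$.*

1. *Every margin machine has $v\ge1/K_++1/K_-$.*
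2. *FLAME with $0<\theta\le1$ and $K_\pm>d$ has*
$$v\le\Big(\frac{1+\theta^2}{2\theta}\Big)^2\Big(\frac1{K_+-d}+\frac1{K_--d}\Big).$$
3. *If at most $n_+$ majority vectors have positive loss, then $v\ge1/n_++1/(n_++d)$. SVM always meets this condition.*
4. *A hard-margin fit has $v\ge4/(d+1)$.*

The comparisons below concern nonzero fits from a finite list, in the range where $\varepsilon$ is small.

### 5.1 Comparing losses

At $\theta=1$ the leading factor in part 2 equals one. Hence SVM attains the bound in part 1, to first order, when $\min(K_+,K_-)\gg d$. No other convex loss then gives a smaller angle from the same counts. To improve on such an SVM, FLAME must use more influential vectors, and the shape of its loss cannot help otherwise. This agrees with the description of SVM as a cropped mean difference by Carmichael and Marron (2017).

### 5.2 The adaptive parameter

Qiao and Zhang (2013, Section 4.2) choose $\theta$ so that $n_+$ majority vectors have positive loss. Any fit that meets this target is subject to part 3. When $d\ll n_+$, it has $v\ge(2-o(1))/n_+$, however large $n_-$ is.

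Keeping $n_+$ majority vectors at random and taking the mean difference gives $v=2/n_+$. The mean difference of the full sample gives $v=1/n_++1/n_-$. Under severe imbalance, the balancing rule thus costs a factor of at least about two in $v$, and no change of convex loss can recover it.

This also qualifies Theorems 4 and 5 of that paper, which replace the majority sample by its distribution. For a spherical Gaussian majority class, those formulas make $\omega$ parallel to $\bar x_+-\mu_-$, corresponding to $v=1/n_+$. Part 3 shows that the sampling noise omitted there does not disappear as $n_-$ grows.

### 5.3 An observable criterion

For real data, Qiao and Zhang used the DWD direction in place of the unknown Bayes direction. Under our model, no substitute is needed to compare angles. Since $h$ is increasing, the fit with the smallest $v$ has $\sin\phi$ within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the best in the list, with probability at least $1-\rho$. This choice requires neither $\Delta$ nor a validation set.

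## 6 Conclusion and Discussion

For spherical Gaussian classes in high dimensions, the direction of a margin machine is as accurate as a weighted mean difference with the same weights fixed in advance. Sparseness limits the effective sample size of those weights. Theorem 6 shows that other equivariant sparse machines face the same limit, unless their influential fractions are exponentially small.

Two restrictions remain. Only Theorem 5 goes beyond spherical Gaussian classes, and a counterpart of Theorem 3 for correlated variables would be useful. Theorem 4 allows finite tuning grids of subexponential size, and we have not proved it uniformly over a continuum of parameters.

## Appendix

### Proof to Proposition 1

The set $\mathcal N$ is countable, and the data have a density. Fix an index set $Q$ and values $c_i\in y_i\mathcal N$ for $i\in Q$. There are countably many such choices, so we may discard a null event for each. Almost surely, any $d+1$ or fewer data vectors are affinely independent.

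Suppose $|Q|\ge d+2$. Any $d+1$ of the equations $f(x_i)=c_i$ determine an affine function $f$. If $f$ is not constant, one more equation holds with probability zero. This proves the first claim.

Suppose $|Q|\le d+1$, and let $m(X)$ be the least norm of the slope of an affine function with $f(x_i)=c_i$ on $Q$. Since $m(tX)=m(X)/t$ for $t>0$, the set $\{m=R\}$ meets each ray at most once. It is therefore null.

Now let $Q=\{i:u_i\in\mathcal N\}$. Two solutions of (2) differ by a vector $g$ supported on $Q$, with $\sum g_iy_i=0$ and $\sum g_iy_ix_i=g_0\omega$ for some $g_0$. If $g_0\ne0$, then $\|\omega\|=R$, and $\omega$ is orthogonal to the slope of every affine function vanishing on $Q$. This gives $m(X)=R$, which was excluded. Hence $g_0=0$, and affine independence gives $g=0$.

Finally, let $\beta'$ be another optimal intercept, with margins $u_i'$. Sum the inequalities $L(u_i')\ge L(u_i)-a_i(u_i'-u_i)$. The two sides of the sum are equal, because $\sum a_iy_i=0$. So each inequality is an equality, and $a_i\in-\partial L(u_i')$. ∎

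### Proof to Proposition 2

On a subsample containing both classes, solve (1) and set $A_j=\{x:y_j(\omega^Tx+\beta)>\kappa\}$. A solution exists because $L(u)\to\infty$ as $u\to-\infty$. On other subsamples, set $\omega=0$ and all $A_j=\emptyset$. Equivariance is immediate, and there is nothing more to prove if $\kappa=\infty$.

We claim that each class has an influential vector. If no positive vector is influential, a small decrease of $\beta$ does not raise the objective, contrary to the tie-breaking rule. Suppose no negative vector is influential. If $\omega\ne0$, replace $\omega$ by $(1-t)\omega$ and raise $\beta$ by $t\max_i|\omega^Tx_i|$. For small $t$ no loss increases and the norm decreases, a contradiction. If $\omega=0$, then $\beta<-\kappa$, and a small increase of $\beta$ lowers the loss. This proves the claim, so deleting a free vector never removes a class.

The fit minimizes the triple (objective, $\|\omega\|^2$, $\beta$) lexicographically. All three functions are convex, so a local lexicographic minimizer is global. The loss of a free vector vanishes in a neighborhood of the fit. Adding or deleting that vector preserves local minimality, and hence preserves the fit. ∎

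### Proof to Theorem 3

By translation invariance, take $\mu_-=0$. Regard $X$ as an $n\times d$ matrix, so that $X=\mathbf 1_+\delta^T+Z$, where $\mathbf 1_+$ indicates the positive class. In Steps 1–3 we assume $\lambda>0$.

*Step 1: a smooth problem with an explicit density.* Let $U$ be centered with a smooth, compactly supported density. For $\eta>0$, put
$$L_\eta(u)=EL(u+\eta U)+\eta e^{-u},\qquad G_\eta(\omega)=\frac\lambda2\|\omega\|^2+\frac1\eta\big(\|\omega\|^2-R^2\big)_+^3,$$
omitting the last term if $R=\infty$. Then $L_\eta\ge L$, $L_\eta'<0<L_\eta''$, and $L_\eta\to L$ locally uniformly. Also $\nabla G_\eta(\omega)=\lambda_\eta\omega$, where $\lambda_\eta\ge\lambda$ depends only on $\|\omega\|$ and equals $\lambda$ when $\|\omega\|\le R$.

For $\zeta\in\mathbb R^n$, let $\Psi(\zeta)=\min_\beta\sum_iL_\eta(y_i(\zeta_i+\beta))$. This function is convex, and it is smooth by the implicit function theorem. The vector $\gamma=-\nabla\Psi(X\omega)$ has entries $y_ia_i^\eta$, where $a_i^\eta>0$ is the value of $-L_\eta'$ at the $i$th margin. The entries of $\gamma$ sum to zero. Put
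$$b_\eta=\gamma^T\mathbf 1_+>0,\qquad v_\eta=(\|\gamma\|^2+\eta^2)/b_\eta^2 .$$

Take an independent $\xi\sim N(0,I_d)$, and let $\omega_\eta$ minimize $\Psi(X\omega)+G_\eta(\omega)-\eta\xi^T\omega$. The gradient of a strongly convex $C^2$ function is a diffeomorphism of $\mathbb R^d$. Hence, given $(\delta,X)$, the density of $\omega_\eta$ at $\omega$ is
$$(2\pi\eta^2)^{-d/2}\exp\Big(-\frac{\|\lambda_\eta\omega-X^T\gamma\|^2}{2\eta^2}\Big)\det\big(\nabla^2G_\eta(\omega)+X^THX\big), \tag{4}$$
where $H=\nabla^2\Psi(X\omega)$ is positive semidefinite.

*Step 2: conditioning on the margins.* Fix $\omega\ne0$. Let $e=\omega/\|\omega\|$, and let the columns of the $d\times p$ matrix $B$ be an orthonormal basis of $e^\perp$. Write
$$\zeta=Xe,\qquad Y=XB,\qquad w=B^T\delta .$$
Under the original law of $(\delta,X)$, the pair $(w,Y)$ is independent of $(e^T\delta,\zeta)$. The quantities $\gamma$, $H$ and $v_\eta$ depend only on $(\omega,\zeta)$.

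The vector $\lambda_\eta\omega-X^T\gamma$ has $e$-component determined by $(\omega,\zeta)$, and $B$-components $-Y^T\gamma$. By (4), the law of $(w,Y)$ given $\omega_\eta=\omega$ and $\zeta$ is therefore its original Gaussian law reweighted by two factors: $\exp(-\|Y^T\gamma\|^2/2\eta^2)$ and the determinant.

Let $\nu$ be the normalized law after the first reweighting. Under $\nu$, the $p$ pairs $(w_j,Y_{\cdot j})$ are independent, identically distributed, centered Gaussian vectors. Originally $\gamma^TY_{\cdot j}$ given $w_j$ is $N(b_\eta w_j,\|\gamma\|^2)$. Integrating it out shows that, under $\nu$,
$$w\sim N(0,\tau^2I_p),\qquad \frac1{\tau^2}=\frac1{s^2}+\frac1{v_\eta}.$$
Gaussian regression gives $Y=cw^T+Y_0$ for a fixed $c\in\mathbb R^n$. Here $Y_0$ is independent of $w$ and has independent, identically distributed, centered Gaussian columns.

In the basis $(e,B)$, the matrix $\nabla^2G_\eta$ is $D=\operatorname{diag}(d_1,\lambda_\eta,\dots,\lambda_\eta)$ with $d_1>0$. The determinant in (4) equals $\det(N^TN)$, where
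$$N=\begin{pmatrix}D^{1/2}\\ H^{1/2}\,[\,\zeta,\ Y_0+cw^T\,]\end{pmatrix}.$$
The matrix $N$ depends on $w$ only through a fixed column vector times the row $(0,w^T)$. Each $d\times d$ minor of $N$ is thus affine in $w$. By the Cauchy–Binet formula, $\det(N^TN)$ is a nonnegative polynomial in $w$ of degree at most two.

For an orthogonal $p\times p$ matrix $O$, the map $(w,Y_0)\mapsto(Ow,Y_0O^T)$ preserves this determinant and the law of $Y_0$. The expectation of the determinant over $Y_0$ is therefore orthogonally invariant in $w$. It must equal $c_0+c_1\|w\|^2$ with $c_0,c_1\ge0$. So the conditional density of $w$ is proportional to
$$(c_0+c_1\|w\|^2)\exp(-\|w\|^2/2\tau^2).$$
Consequently $T_\eta=\|w\|^2/\tau^2$ is a mixture of $\chi^2_p$ and $\chi^2_{p+2}$, conditionally and hence unconditionally. It satisfies both tail bounds of the theorem. Note that $\|w\|=\|\delta\|\sin\angle(\omega_\eta,\delta)$.

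*Step 3: removing the smoothing.* Fix $(\delta,X,\xi)$ and let $\eta\to0$ along a sequence. Let $\beta_\eta$ be the minimizing intercept in $\Psi(X\omega_\eta)$. Comparing objective values with those at the solution of (1) shows that $(\omega_\eta,\beta_\eta)$ is bounded, and that its limit points are feasible and optimal for (1). Since $\lambda>0$, the optimal $\omega$ is unique, so $\omega_\eta\to\omega$.

Suppose $\omega\ne0$. The weights $a^\eta$ are bounded and satisfy
$$\sum_ia_i^\eta y_i=0,\qquad \sum_ia_i^\eta y_ix_i+\eta\xi=\lambda_\eta\omega_\eta .$$
Hence $\lambda_\eta$ is bounded too. Limits of derivatives of locally uniformly convergent convex functions are subgradients. Every limit point of $a^\eta$ therefore solves (2) for an optimal intercept.

By Proposition 1, $a^\eta\to a$ almost surely on $\{\omega\neq0\}$, and $a\ne0$ because $\lambda>0$. Thus $v_\eta\to v$ and $T_\eta\to T$ on this event. Fatou's lemma, applied to the events $\{T_\eta<t\}$ and $\{T_\eta>t\}$, proves the theorem for $\lambda>0$.

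*Step 4: the case $\lambda=0$.* Let $(\omega_j,\beta_j)$, $a^j$ and $\lambda_j'$ belong to the machine with penalty parameter $1/j$ and the same $L$ and $R$. Comparing objectives gives $\|\omega_j\|\le\|\omega\|$, and shows that limit points are optimal for $\lambda=0$. By the minimum-norm rule, $\omega_j\to\omega$.

On $\{\omega\ne0\}$, the argument of Step 3 shows that $a^j$ converges to the unique solution of (2). If that solution is nonzero, then $v_j\to v$.

If it is zero, the fit is the hard-margin SVM. Its intercept is unique, so $\beta_j\to\beta$. For large $j$, the weights $a^j$ are supported on $Q=\{i:u_i=\kappa\}$, and
$$\sum_{i\in Q}\frac{a_i^j}{\lambda_j'}\,y_i\,(x_i,1)=(\omega_j,0).$$
The vectors $(x_i,1)$, $i\in Q$, are linearly independent, since $|Q|\le d+1$. Hence $a^j/\lambda_j'$ converges to the hard-margin multipliers. Formula (3) is invariant under scaling, so again $v_j\to v$. Fatou's lemma completes the proof. ∎

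### Proof to Theorem 4

Fix one machine and $t>0$. Let $\mathcal E$ be the event that $\omega\ne0$ and one of the conclusions fails with $\varepsilon=(2+t)/\sqrt p$. In this event, $h$ is always computed with the given $\Delta$. Write $P_r(\mathcal E)$ for its probability when $\|\delta\|=r$. By equivariance, this depends only on $r$. Put $r_0=\sqrt\Delta$.

*Step 1: random means.* Let $\delta\sim N(0,s^2I_d)$ with $s^2=\Delta/p$. Then
$$\sqrt{T/p}=\frac{\|\delta\|}{r_0}\cdot\frac{\sin\phi}{\sqrt{h(v)}} .$$
We have $E\chi_p\ge\sqrt p-1$ and $E\chi_{p+2}\le\sqrt p+1$. By Theorem 3 and Gaussian concentration, outside an event of probability $2e^{-t^2/2}$, a nonzero fit satisfies
$$\big|\sqrt{T/p}-1\big|\le(1+t)/\sqrt p. \tag{5}$$

A nonzero fit also has $\omega^T(\bar x_+-\bar x_-)>0$. Otherwise, choose $c$ with $\omega^T\bar x_++\beta\le c\le\omega^T\bar x_-+\beta$. By Jensen's inequality, the total loss is at least $n_+L(c)+n_-L(-c)$, so $(0,c)$ would be optimal.

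The fitted $\omega$ is a function of $\bar x_+-\bar x_-$ and the within-class residuals. Given these, $\delta$ is Gaussian, with mean a positive multiple of $\bar x_+-\bar x_-$ and covariance at most $s^2I_d$. So outside a further event of probability $e^{-t^2/2}$, a nonzero fit satisfies
$$\|\delta\|\cos\phi\ge-ts. \tag{6}$$

Let $\ell=\min(s,n_+^{-1/2})$. If $\|\delta\|\in[r_0,r_0+\ell]$, then $1-1/\sqrt p\le r_0/\|\delta\|\le1$, and (5) and (6) exclude $\mathcal E$. Therefore
$$P\big(\mathcal E,\ r_0\le\|\delta\|\le r_0+\ell\big)\le3e^{-t^2/2}. \tag{7}$$

*Step 2: returning to fixed means.* The density $f$ of $\chi_d$ has its mode at $\sqrt p$, and $(\log f)''(x)=-1-p/x^2$. Since this is at most $-1$, we have $f(\sqrt p)\ge(2\pi)^{-1/2}$. Since it is at least $-2$ for $x\ge\sqrt p$, we have $f\ge e^{-1}(2\pi)^{-1/2}$ on $[\sqrt p,\sqrt p+1]$. Hence
$$P(r_0\le\|\delta\|\le r_0+\ell)\ge\frac{\ell}{se\sqrt{2\pi}}. \tag{8}$$

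To change $\|\delta\|$ from $r$ to $r_0$, move only $\mu_+$, along $\delta$. The likelihood ratio has second moment $\exp\{n_+(r-r_0)^2\}$, which is at most $e$ for $r\in[r_0,r_0+\ell]$. The Cauchy–Schwarz inequality gives $P_{r_0}(\mathcal E)^2\le eP_r(\mathcal E)$. Combining this with (7) and (8),
$$P_{r_0}(\mathcal E)^2\le3e^2\sqrt{2\pi}\,\frac s\ell\,e^{-t^2/2}\le64\Big(1+\frac{n_+\Delta}p\Big)^{1/2}e^{-t^2/2}.$$
Choose $t$ to make the right side $(\rho/M)^2$, and take a union bound over the list. ∎

### Proof to Theorem 5

Deleting or adding free vectors one at a time shows that
$$\{S=I\}=\{x_i\notin A_i(X_I)\text{ for all }i\in I\}\cap\{x_j\in A_j(X_I)\text{ for all }j\notin I\},$$
and that the outputs on $X$ and $X_S$ agree. Let $\mathcal F=\sigma(S,X_S)$. Given $\mathcal F$, the vectors $x_j$ with $j\notin S$ are therefore independent, each with its original law conditioned on $A_j(X_S)$.

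Put $m_i=E(\psi_i\mid\mathcal F)$. Both the covariance of $\sum\psi_i$ and its conditional covariance are sums over $i$. Subtracting the expectation of the second from the first gives
$$E\Big\|\sum_im_i\Big\|^2=\sum_iE\|m_i\|^2 .$$
On $\{i\in S\}$ we have $m_i=\psi_i$. This proves the lower bound.

Let $X_{-i}$ be the sample without $x_i$, and let $A=A_i(X_{-i})$. By Definition 1, $i\notin S$ exactly when $x_i\in A$, and in that case $A_i(X_S)=A$. Condition on $X_{-i}$, and let $q$ be the probability that $x_i\in A$. For each unit vector $e$,
$$\big\{E(e^T\psi_i\mathbf 1_A)\big\}^2=\operatorname{Cov}(e^T\psi_i,\mathbf 1_A)^2\le\|J_i\|_{\rm op}\,q(1-q).$$
Hence, if $q>0$,
$$E\big(\|m_i\|^2\mathbf 1_{\{i\notin S\}}\mid X_{-i}\big)=\frac{\|E(\psi_i\mathbf 1_A)\|^2}q\le\|J_i\|_{\rm op}(1-q).$$
The left side is zero if $q=0$. Since $E(1-q)=P(i\in S)$, summing over $i$ proves the upper bound. ∎

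### Proof to Theorem 6

Let $u=\delta/\|\delta\|$, and let $\Pi$ be the projection onto $u^\perp$. Put $\bar\omega=\omega/\|\omega\|$, with $\bar\omega=0$ if $\omega=0$. By equivariance, $E\bar\omega=cu$, where $c$ is a continuous function of $\|\delta\|$. The dispersion is $1-c^2$, and $E\|\Pi\bar\omega\|^2\le1-c^2$.

Let $v^*=1/k_+^*+1/k_-^*$ and $\pi_\pm=1/(k_\pm^*v^*)$, so that $\pi_++\pi_-=1$. Put $\psi_i=y_i\pi_{y_i}\Pi z_i$. For a unit vector $e\perp u$, move the means to $\mu_\pm\pm t\pi_\pm e$, which moves $\delta$ to $\delta+te$.

The derivative of $e^TE\bar\omega$ at $t=0$ is $c/\sqrt\Delta$. By differentiating the Gaussian density, it also equals $E(e^T\bar\omega\cdot e^T\sum_i\psi_i)$. Sum over an orthonormal basis of $u^\perp$. Since $\bar\omega$ is $\mathcal F$-measurable, the Cauchy–Schwarz inequality gives
$$\frac{p^2c^2}\Delta\le(1-c^2)\,E\Big\|E\Big(\sum_i\psi_i\,\Big|\,\mathcal F\Big)\Big\|^2. \tag{9}$$

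For $W\sim\chi^2_p$ and $0<t<1/2$, we have $\log Ee^{t(W-p)}\le pt^2/(1-2t)$ (Laurent and Massart, 2000). For an event $\mathcal B$ of probability $e^{-\Lambda}$, Jensen's inequality then gives
$$E(W\mid\mathcal B)\le p+\inf_{0<t<1/2}\Big(\frac\Lambda t+\frac{pt}{1-2t}\Big)=p+2\sqrt{p\Lambda}+2\Lambda .$$
Apply this with $W=\|\Pi z_i\|^2$ and $\mathcal B=\{i\in S\}$, where $i$ is a uniformly chosen index from one class. By Theorem 5, the last expectation in (9) is at most
$$\sum_\pm\pi_\pm^2k_\pm\big(p+2\sqrt{p\Lambda_\pm}+2\Lambda_\pm+1\big)=p\sum_\pm\pi_\pm^2k_\pm^*=\frac p{v^*}.$$
Thus $pv^*c^2\le\Delta(1-c^2)$, which is the claimed bound $1-c^2\ge h(v^*)$.

For the benchmark, $\bar\omega=Y/\|Y\|$ with $Y\sim N(ru,I_d)$ and $r^2=\Delta/v_0$. We use the identity $E\{u^TY\,g(\|Y\|^2)\}=r\,Eg(W')$, where $W'$ is noncentral chi-square with $d+2$ degrees of freedom and mean $d+2+r^2$ (Judge and Bock, 1978). With $g(x)=x^{-1/2}$, Jensen's inequality gives $c\ge r/\sqrt{d+2+r^2}$. This is the stated upper bound. ∎

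### Proof to Proposition 7

In each class, the weights sum to $b$ and vanish outside the influential set. Part 1 follows from the Cauchy–Schwarz inequality.

Almost surely no hyperplane contains more than $d$ data vectors. So in each class at most $d$ influential vectors have zero loss.

For part 2, fix a class, and let $N\ge K_\pm-d>0$ be its number of vectors with positive loss. Divide all weights by $C$. These $N$ vectors have $a_i\in[\theta^2,1]$, so $a_i^2\le(1+\theta^2)a_i-\theta^2$. The others have $a_i\in[0,1]$, so $a_i^2\le(1+\theta^2)a_i$. Summing over the class,
$$\frac{\sum a_i^2}{b^2}\le\frac{1+\theta^2}b-\frac{N\theta^2}{b^2}\le\frac{(1+\theta^2)^2}{4\theta^2N}.$$
Adding the two classes proves part 2.

Under the condition of part 3, $K_+\le n_+$ and $K_-\le n_++d$, so part 1 applies. For SVM, if some majority vector has positive loss, then (2) gives each such vector weight $C$, while $b\le n_+C$. So there are at most $n_+$ of them.

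A hard-margin fit has $K_++K_-\le d+1$ by Proposition 1, and part 4 follows from part 1. ∎
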